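\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EX}{\mathrm{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{On the Number of Layers Needed for Iterative Gaussianization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iterative Gaussianization builds a normalizing flow by alternating random rotations with one-dimensional optimal transport of each coordinate. Its convergence has long been known. The number of layers it needs grows linearly with the dimension on Gaussian inputs, and determining this number on general inputs has been an open problem. We solve the problem for inputs of bounded relative entropy. In dimension $d$, the worst-case expected number of layers needed to come within 1-Wasserstein distance $\eps$ of the Gaussian is $(d\eps^2)^{\Theta(1/\eps^2)}$, for $C/\sqrt d\le\eps\le c$. The cost is therefore polynomial in $d$ at every fixed accuracy, but the degree of the polynomial is unbounded. The upper bound comes from a new inequality between the Wasserstein distance and the entropies of one-dimensional projections. The lower bound holds for the algorithm with exact marginals, and for an input with only one non-Gaussian coordinate. In fixed dimension $d\ge3$, we also show that $\eps^{-(d-1)}$ layers suffice up to logarithmic factors, and that this is optimal when marginals are matched to a polynomially small tolerance.

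\medskip\noindent\textbf{Key-words}: Gaussianization, normalizing flows, sliced optimal transport, moment matching, convergence rates
\end{abstract}

\section{Introduction}
Iterations of the form
\begin{equation}\label{eq:it}
\mu_{k+1}=(T_k)_\#\mu_k,\qquad
T_k(x)=x+\alpha_k\sum_{i=1}^d\big(G_{k,i}(\theta_{k,i}\cdot x)-\theta_{k,i}\cdot x\big)\theta_{k,i}
\end{equation}
are among the oldest methods for transforming a distribution $\mu_0$ on $\R^d$ into a Gaussian. Here $(\theta_{k,i})_{i\le d}$ is a random orthonormal basis and $\alpha_k\in(0,1]$ is a step size. The monotone map $G_{k,i}$ sends the marginal of $\mu_k$ along $\theta_{k,i}$ to the standard normal law. With $\alpha_k=1$, this is Gaussianization with random rotations (Chen and Gopinath, 2000; Laparra et al., 2011), also called iterative distribution transfer (Piti\'e et al., 2007). With general step sizes it is the slice-matching scheme (Li et al., 2023). The method descends from projection pursuit (Huber, 1985; Friedman, 1987) and underlies several normalizing flows (Meng et al., 2020; Dai and Seljak, 2021).

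Each layer $T_k$ is cheap, so the main question is how many layers are needed. Draxler et al.\ (2023) show that this number scales linearly with $d$ on Gaussian inputs, and they observe similar scaling in experiments on other inputs. Thurin et al.\ (2026) prove non-asymptotic rates in the Gaussian and elliptical setting. In both analyses the layers are linear maps. On a general input they are nonlinear, and the state of the iteration is infinite dimensional. To our knowledge, it was not known whether polynomially many layers suffice, or whether linear scaling can fail.

We answer both questions. Among inputs with relative entropy at most one, the worst-case expected number of layers needed to reach 1-Wasserstein distance $\eps$ from the Gaussian is
\[
(d\eps^2)^{\Theta(1/\eps^2)},\qquad C/\sqrt d\le\eps\le c .
\]
This equals $d^{\Theta(1/\eps^2)}$ at fixed accuracy and $e^{\Theta(d)}$ at accuracy of order $d^{-1/2}$.

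\subsection*{Related Work}
\emph{On the convergence of the iteration.} The decrease of relative entropy along \eqref{eq:it}, and the resulting weak convergence, go back to Huber (1985), Chen and Gopinath (2000), Piti\'e et al.\ (2007) and Bonnotte (2013). Cozzi and Santambrogio (2025) obtain the rate $1/t$ for the squared \emph{sliced} distance along the continuous-time flow. Sliced distances can be converted into Wasserstein distances (Bonnotte, 2013; Bobkov and G\"otze, 2024; Carlier et al., 2025). These conversions have H\"older exponents of order $1/d$, so they lead to bounds that are exponential in $d$ even at fixed accuracy.

\emph{On moment matching.} Matching moments is a standard way to control Wasserstein distances in one dimension (e.g., Kong and Valiant, 2017). We need, and prove, a version with no dependence on the dimension. Our hard input is a hidden-direction distribution of the kind used by Diakonikolas et al.\ (2017) for statistical query lower bounds. Those bounds require that queries be answered inexactly. The iteration \eqref{eq:it} uses exact marginals, and could in principle amplify a tiny signal at every layer. Most of the work in our lower bound goes into excluding this.

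\subsection*{Summary of Contributions}
\begin{enumerate}
\item We bound the Wasserstein distance to the Gaussian in terms of the entropies of one-dimensional projections. This gives a guarantee for \eqref{eq:it} that is polynomial in $d$ (Theorems \ref{th:ineq} and \ref{th:upper}).
\item We prove a stability theorem for the nonlinear iteration. It shows that the guarantee is optimal up to the constant in the exponent (Theorem \ref{th:stall} and Corollary \ref{co:sharp}).
\item We determine the precision that learned rotations require, and give rates in fixed dimension (Section \ref{sec:beyond}).
\end{enumerate}

\section{The Gaussianization Model}\label{sec:model}
Let $\gamma$ and $\gamma_1$ be the standard Gaussian measures on $\R^d$ and $\R$, and let $\sigma$ be the uniform probability measure on the unit sphere. For a measure $\mu$ on $\R^d$, let $\mu^\theta$ be its image under $x\mapsto\theta\cdot x$. We write $W_p$ for the Wasserstein distance with Euclidean cost and $\TV$ for the total variation distance. The norm $\|\cdot\|_p$ is taken with respect to the Gaussian measure. The letters $c,C$ denote positive absolute constants whose values may change.

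In any dimension, $H(\mu)$ denotes the relative entropy of $\mu$ with respect to the standard Gaussian. The \emph{sliced entropy} is
\[
S(\mu)=\int H(\mu^\theta)\dd\sigma(\theta)\le H(\mu).
\]
We assume $H(\mu_0)<\infty$. In \eqref{eq:it}, $G_{k,i}=\Phi^{-1}\circ F_{k,i}$, where $\Phi$ and $F_{k,i}$ are the distribution functions of $\gamma_1$ and $\mu_k^{\theta_{k,i}}$. The step sizes are deterministic. The bases are independent and Haar distributed, and $\E$ denotes expectation over them. Let
\[
K_\eps=\min\{k\ge0:W_1(\mu_k,\gamma)\le\eps\}.
\]

Both of our bounds use the following description of how a layer built for one measure acts on another.

\begin{proposition}\label{pr:layer}
Let $T$ be the layer built from $\mu$ with basis $(\theta_i)$ and step size $\alpha$, where $H(\mu)<\infty$. If $\nu$ is a probability measure with $\mathrm d\nu/\mathrm d\mu$ bounded, then
\begin{align*}
H(T_\#\nu)&\le H(\nu)-\alpha\sum_iH(\nu^{\theta_i})+\alpha\sum_i\KL(\nu^{\theta_i}\|\mu^{\theta_i}),\\
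\int|T(x)-x|^2\dd\nu&\le4\alpha\sum_i\big[H(\nu^{\theta_i})+\KL(\nu^{\theta_i}\|\mu^{\theta_i})\big].
\end{align*}
\end{proposition}

Taking $\nu=\mu$ recovers the classical facts that $H(\mu_k)$ is nonincreasing and that
\begin{equation}\label{eq:tel}
d\sum_{k\ge0}\alpha_k\,\E S(\mu_k)\le H(\mu_0).
\end{equation}

\section{Upper Bounds}\label{sec:upper}
By \eqref{eq:tel}, most iterates have small sliced entropy. We must decide how small it has to be before $W_1$ is small. Projections give access to moments of degree $n$ at a cost of $d^{O(n)}$. The next result shows that, under an entropy bound, the required degree does not depend on $d$.

\begin{proposition}\label{pr:mom}
Let $n\ge1$ be an integer, $\mu$ a probability measure, and $0\le\mu'\le\mu$. Suppose that
\begin{equation}\label{eq:mom}
\Big|\int p\dd\mu'-\int p\dd\gamma\Big|\le3^{-n}\|p\|_2\quad\text{for all polynomials $p$ of degree at most $2n$.}
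\end{equation}
Then $W_1(\mu,\gamma)\le C(1+H(\mu))/\sqrt n$.
\end{proposition}

If the density of $\mu$ were bounded in $L^2(\gamma)$, a bound of order $n^{-1/2}$ would follow by truncating a Hermite expansion. Along the iteration we control only the entropy. We therefore approximate the test function by a different polynomial on each level set of the density, and use \eqref{eq:mom} to pass from one polynomial to the next.

\begin{theorem}\label{th:ineq}
There are absolute constants $A,C_0\ge1$ such that, for all integers $n,d\ge1$ and all probability measures $\mu$ on $\R^d$,
\[
S(\mu)\le(2+d/n)^{-An}\quad\Longrightarrow\quad W_1(\mu,\gamma)\le\frac{C_0(1+H(\mu))}{\sqrt n}.
\]
\end{theorem}

\begin{theorem}\label{th:upper}
Let $\eps>0$ and $n=\lceil C_0^2(1+H(\mu_0))^2/\eps^2\rceil$. Then
\[
\E\sum_{k\ge0}\alpha_k\id\{W_1(\mu_k,\gamma)>\eps\}\le\frac{H(\mu_0)}{d}\Big(2+\frac dn\Big)^{An}.
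\]
\end{theorem}

With unit steps, the left side counts all $\eps$-far iterates of the infinite run, so it bounds $\E K_\eps$. No smoothness or shape assumption is made on the input.

\begin{example}[Inputs with dimension-free entropy]
Suppose that $\mu_0$ is a rotation of the product of a fixed law of finite relative entropy with a standard Gaussian. Alternatively, suppose that $\mu_0$ is $\gamma$ conditioned on an arbitrary event of fixed probability. In both cases $H(\mu_0)$ does not depend on $d$, and $d^{O(1/\eps^2)}$ layers suffice.
\end{example}

\section{Lower Bounds}\label{sec:lower}
We next show that matching low moments brings the iteration almost to a halt.

\begin{theorem}\label{th:stall}
There are absolute constants $a\in(0,1/2]$ and $N_0\ge36$ with the following property. Let $N\ge N_0$ be even, $d\ge N_0N$, and $L=(d/N)^{N/80}$. Let $\mu_0=(1+aw)\gamma$, where
\begin{equation}\label{eq:w}
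|w|\le1,\qquad\int wp\dd\gamma=0\ \text{ for all polynomials $p$ of degree at most $2N$.}
\end{equation}
For any step sizes, with probability at least $1-1/L$, all $k\le L$ satisfy
\[
W_2(\mu_k,\mu_0)\le1/L\qquad\text{and}\qquad\TV(\mu_k,\gamma)\ge\TV(\mu_0,\gamma)-1/L.
\]
\end{theorem}

The first layer moves such an input very little. However, an estimate that loses a constant factor per layer would cover only $O(\log L)$ layers. To avoid this loss, we pass a Gaussian vector through the layers built for $\mu_0$ and track its relative entropy. We show that the entropy it gains is, in expectation and up to negligible terms, at most half of the entropy it loses.

\begin{proposition}\label{pr:hard}
Let $N\ge1$ and $d\ge36N$. There is a function $w$ satisfying \eqref{eq:w} such that $\mu_0=(1+aw)\gamma$ has
\[
H(\mu_0)\le1,\qquad W_1(\mu_0,\gamma)\ge\frac{a}{300\sqrt N},\qquad\TV(\mu_0,\gamma)\ge\frac a{10}.
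\]
It can be chosen (i) to depend only on $x_1$, or (ii) to be radial. In case (ii), $H(\mu_0^\theta)\le(2N/d)^N$ for every $\theta$.
\end{proposition}

Combining these results determines the worst-case number of layers.

\begin{corollary}\label{co:sharp}
For unit steps and $C/\sqrt d\le\eps\le c$,
\[
(d\eps^2)^{c/\eps^2}\le\sup_{H(\mu_0)\le1}\E K_\eps\le(d\eps^2)^{C/\eps^2}.
\]
\end{corollary}

\begin{remark}
The input in case (i) is made exactly Gaussian by one unit-step layer in the standard basis. Taking $N$ proportional to $d$ in Theorem \ref{th:stall}, random bases need $e^{cd}$ layers even to halve its total variation distance to $\gamma$. In particular, Theorem \ref{th:upper} has no polynomial analogue for total variation or for relative entropy.
\end{remark}

\section{Beyond Random Rotations and High Dimension}\label{sec:beyond}
Throughout this section the steps are unit steps. We say that the iteration has \emph{tolerance} $\eta\ge0$ if $G_{k,i}$ is replaced by the identity whenever $H(\mu_k^{\theta_{k,i}})\le\eta$. The case $\eta=0$ is \eqref{eq:it}.

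Call a data-dependent rule for choosing bases \emph{admissible} if $\sum_iH(\mu_k^{\theta_{k,i}})\ge dS(\mu_k)$. This includes independent component analysis, which maximizes the left side. The next result determines the precision such rules need.

\begin{corollary}\label{co:tol}
Let $C/\sqrt d\le\eps\le c$. If $\eta\le(d\eps^2)^{-C/\eps^2}$, every admissible rule has $K_\eps\le(d\eps^2)^{C/\eps^2}$ whenever $H(\mu_0)\le1$. If $\eta\ge(d\eps^2)^{-c/\eps^2}$, there is an input with $H(\mu_0)\le1$ on which $K_\eps=\infty$ for every rule.
\end{corollary}

When $d$ is fixed and $\eps\to0$, a Fourier argument is more efficient than moment matching. Below, $c_d$ and $C_d$ depend only on $d$.

\begin{theorem}\label{th:fixed}
Let $d\ge3$. If $0<S(\mu)\le1/2$, then
\begin{equation}\label{eq:fixed}
W_1(\mu,\gamma)\le C_d\,S(\mu)^{1/(d-1)}\log(1/S(\mu)).
\end{equation}
For random bases and $\eps\le c_d$, the following statements hold.
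\begin{itemize}
\item[(i)] If $0\le\eta\le\eps^d$, then $\E K_\eps\le C_dH(\mu_0)\big(\eps^{-1}\log(1/\eps)\big)^{d-1}$.
\item[(ii)] If $0<\eta\le1/2$, some input with $H(\mu_0)\le1$ has $\E K_\eps\ge c_d\big(\eps\sqrt{\log(1/\eta)}\big)^{-(d-1)}$.
\end{itemize}
\end{theorem}

\section{Conclusion}
On inputs of bounded relative entropy, random Gaussianization avoids exponential dependence on the dimension at every fixed Wasserstein accuracy. Its worst-case cost is $d^{\Theta(1/\eps^2)}$, so the linear scaling found for Gaussian inputs does not extend to general ones.

Several questions are not settled here. Our upper bounds count the inaccurate iterates but do not locate the last one, and they concern the normalizing direction of the flow. We do not show that the dependence on a large $H(\mu_0)$ is optimal. The lower bounds of Section \ref{sec:beyond}, unlike those of Section \ref{sec:lower}, need a positive tolerance.

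\appendix
\section{Preliminaries and Proofs of Section \ref{sec:model}}
We use Pinsker's inequality $\TV(\mu,\gamma)^2\le H(\mu)/2$, the inequality $W_2(\mu,\gamma)^2\le2H(\mu)$ of Talagrand (1996), and the entropy inequality $\int F\dd\mu\le H(\mu)+\log\int e^F\dd\gamma$. If $\nu=g\gamma$ in any dimension, then $\|\sqrt g-1\|_2^2\le H(\nu)$. Since $g-1=2(\sqrt g-1)+(\sqrt g-1)^2$, it follows that
\begin{equation}\label{eq:hel}
\Big|\int F\dd(\nu-\gamma)\Big|\le2\|F\|_2\sqrt{H(\nu)}+\|F\|_\infty H(\nu).
\end{equation}

Let $h_j$ be the orthonormal Hermite polynomials, and let $\Pi_r$ be the orthogonal projection onto polynomials of degree at most $r$. The facts about Hermite expansions used below can be found in Janson (1997). For $p$ of degree at most $r$, hypercontractivity gives $\|p\|_4\le3^{r/2}\|p\|_2$. H\"older's inequality then gives $\|p\|_2\le3^r\|p\|_1$.

Mehler's formula states that $\sum_js^jh_j(t)^2=(1-s^2)^{-1/2}e^{st^2/(1+s)}$. Taking $s=r/(2r+\rho^2)$ shows that a univariate $p$ of degree at most $r$ satisfies
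\begin{equation}\label{eq:sup}
\sup_{|t|\le\rho}|p(t)|\le2\big(e(2+\rho^2/r)\big)^{r/2}\|p\|_2.
\end{equation}

For a family $\psi=(\psi_\theta)$ of univariate functions, define
\[
\|\psi\|^2=\int\|\psi_\theta\|_2^2\dd\sigma(\theta),\qquad \B\psi(x)=\int\psi_\theta(\theta\cdot x)\dd\sigma(\theta).
\]
Operators on univariate functions act on a family member by member.

\begin{lemma}\label{lm:B}
(i) We have $\|\B\psi\|_2\le\|\psi\|$. For even $r$, $\|\B(\psi-\Pi_r\psi)\|_2\le(r/d)^{r/4}\|\psi\|$.

(ii) Every polynomial $p$ of degree at most $r$ equals $\B\psi$ for a family of polynomials of degree at most $r$ with $\|\psi\|\le(2e(1+d/r))^{r/2}\|p\|_2$.
\end{lemma}

\begin{proof}
The $j$th Hermite space on $\R^d$ is isometric to the space of symmetric $j$-tensors, with $h_j(\theta\cdot x)$ corresponding to $\theta^{\otimes j}$. If $\psi_\theta=\sum_jc_j(\theta)h_j$, the $j$th component of $\B\psi$ is therefore $\int c_j(\theta)\theta^{\otimes j}\dd\sigma$. Its squared norm is
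\[
\iint c_j(\theta)c_j(\theta')(\theta\cdot\theta')^j\dd\sigma\dd\sigma\le\int c_j^2\dd\sigma\int|\theta\cdot e_1|^j\dd\sigma .
\]
The last integral is at most one. For $j\ge r$ it is at most $(r-1)!!/d^{r/2}\le(r/d)^{r/2}$. This proves (i).

The adjoint of $c\mapsto\int c(\theta)\theta^{\otimes j}\dd\sigma$ sends a symmetric tensor $M$ to $\langle M,\theta^{\otimes j}\rangle$. The top Hermite component of $\langle M,x^{\otimes j}\rangle$ has squared norm $j!\,|M|^2$. Hence
\[
\int\langle M,\theta^{\otimes j}\rangle^2\dd\sigma=\frac{\int\langle M,x^{\otimes j}\rangle^2\dd\gamma}{d(d+2)\cdots(d+2j-2)}\ge\frac{|M|^2}{2^j\binom{d+j}{j}}\ge\frac{|M|^2}{(2e(1+d/r))^r},\qquad j\le r .
\]
So the map has a right inverse of the required norm in each degree, which proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:layer}]
In the basis $(\theta_i)$ we have $H(\nu)=\KL(\nu\|\otimes_i\nu^{\theta_i})+\sum_iH(\nu^{\theta_i})$. The layer acts on each coordinate by a map that is injective outside a $\mu^{\theta_i}$-null set, so it preserves the first term.

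Put $\widetilde\nu_i=(G_i)_\#\nu^{\theta_i}$. Since $(G_i)_\#\mu^{\theta_i}=\gamma_1$, we have $H(\widetilde\nu_i)=\KL(\nu^{\theta_i}\|\mu^{\theta_i})$. Being monotone, $G_i$ is the optimal transport map from $\nu^{\theta_i}$ to $\widetilde\nu_i$. The functional $H$ is convex along $W_2$-geodesics (McCann, 1997). The $i$th marginal of $T_\#\nu$ thus has relative entropy at most $(1-\alpha)H(\nu^{\theta_i})+\alpha H(\widetilde\nu_i)$, which gives the first claim.

A one-dimensional displacement lifted along a unit direction keeps its cost (cf.\ Wu et al., 2022, Proposition 1). By orthogonality, $\int|T(x)-x|^2\dd\nu=\alpha^2\sum_iW_2(\nu^{\theta_i},\widetilde\nu_i)^2$. The triangle inequality through $\gamma_1$ and Talagrand's inequality give the second claim.
\end{proof}

\section{Proofs of Section \ref{sec:upper}}
Let $U_t$ be the Ornstein--Uhlenbeck semigroup, which multiplies the $k$th Hermite component by $e^{-kt}$. The next lemma is the rotation argument of Maurey and Pisier (see Pisier, 1986).

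\begin{lemma}\label{lm:MP}
Let $f$ be smooth and 1-Lipschitz, $t\in(0,\infty]$, and $\beta=\arccos(e^{-t})$. Then $\beta\le3\sqrt t$ and $\int\exp\big((f-U_tf)^2/(4\beta^2)\big)\dd\gamma\le\sqrt2$.
\end{lemma}

\begin{proof}
First, $\beta\le\frac\pi2\sin\beta\le\frac\pi2\sqrt{2t}$. Let $X,Z$ be independent with law $\gamma$, and put $X_s=X\cos s+Z\sin s$. Then $U_tf(X)-f(X)$ is the conditional expectation of $\int_0^\beta\nabla f(X_s)\cdot\dot X_s\dd s$ given $X$. The vectors $X_s$ and $\dot X_s$ are independent with law $\gamma$. Given $X_s$, the integrand is therefore centered normal with variance at most one. Jensen's inequality and $\int e^{z^2/4}\dd\gamma_1=\sqrt2$ finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:mom}]
We may assume $H=H(\mu)<\infty$. Let $g=\mathrm d\mu/\mathrm d\gamma$. By duality it suffices to bound $\int f\dd\mu$ for smooth 1-Lipschitz $f$ with $\int f\dd\gamma=0$. Its Hermite components satisfy $\sum_kk\|f_k\|_2^2=\int|\nabla f|^2\dd\gamma\le1$.

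Lemma \ref{lm:MP} with $t=\infty$ and the entropy inequality give $\int f^2\dd\mu\le C(1+H)$. By \eqref{eq:mom}, $\mu-\mu'$ has mass at most $3^{-n}$. Hence $\int|f|\dd(\mu-\mu')\le C3^{-n/2}\sqrt{1+H}$, and it remains to bound $\int f\dd\mu'$.

Let $A_0=\R^d$ and $A_j=\{\log g>2^j\}$ for $j\ge1$. On $E_j=A_j\setminus A_{j+1}$ we have $g\le\exp(2^{j+1})$. Moreover,
\begin{equation}\label{eq:lev}
\sum_{j\ge0}2^j\mu(A_j)\le1+2\int(\log g)_+\dd\mu\le2(1+H).
\end{equation}
Put $t_j=2^j/n$ and $p_j=\Pi_nU_{t_j}f$. Then $|\int p_0\dd\mu'|\le3^{-n}$ by \eqref{eq:mom}, and
\[
f-p_0=\sum_{j\ge0}\id_{E_j}(f-U_{t_j}f)+\sum_{j\ge0}\id_{E_j}(U_{t_j}f-p_j)+\sum_{j\ge1}\id_{A_j}(p_j-p_{j-1}).
\]
We bound the three sums in $L^1(\mu')$.

\emph{First sum.} Let $F=f-U_{t_j}f$, and let $\beta\le3\cdot2^{j/2}/\sqrt n$ be as in Lemma \ref{lm:MP}. Where $|F|>8\beta2^{j/2}$, we have $|F|\le C\beta\exp(F^2/(4\beta^2)-8\cdot2^j)$. Thus
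\[
\int_{E_j}|F|\dd\mu\le8\beta2^{j/2}\mu(A_j)+C\beta e^{-6\cdot2^j}.
\]
By \eqref{eq:lev}, these terms sum to at most $C(1+H)/\sqrt n$.

\emph{Second sum.} We have $\|U_{t_j}f-p_j\|_2\le e^{-nt_j}/\sqrt n=e^{-2^j}/\sqrt n$. The Cauchy--Schwarz inequality and the bound on $g$ give
\[
\int_{E_j}|U_{t_j}f-p_j|\dd\mu\le\sqrt{\mu(A_j)/n}.
\]
By \eqref{eq:lev} and Cauchy--Schwarz, these terms sum to at most $C\sqrt{(1+H)/n}$.

\emph{Third sum.} If $p$ has degree at most $n$, then \eqref{eq:mom} gives $\int p^2\dd\mu'\le\|p\|_2^2+3^{-n}\|p\|_4^2\le2\|p\|_2^2$. The third sum thus has norm at most
\[
\sqrt2\Big(\sum_j2^j\mu(A_j)\Big)^{1/2}\Big(\sum_j2^{-j}\|p_j-p_{j-1}\|_2^2\Big)^{1/2}.
\]
Finally,
\[
\sum_j2^{-j}\|p_j-p_{j-1}\|_2^2\le\sum_{k\le n}\|f_k\|_2^2\sum_j2^{-j}\min\{1,k2^j/n\}^2\le\sum_k\|f_k\|_2^2\,\frac{4k}{n}\le\frac4n .
\]
Together with \eqref{eq:lev}, this completes the proof.
\end{proof}

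\begin{proof}[Proof of Theorem \ref{th:ineq}]
Put $b=2+d/n$, $R^2=An\log b$ and $\rho^2=16(d+R^2)$. The assumption reads $S(\mu)\le e^{-R^2}$. We verify \eqref{eq:mom} for the restriction $\mu'$ of $\mu$ to $\{|x|\le\rho\}$.

Let $s=R/\rho\le1/4$ and $Z\sim\gamma$. If $Z_1^2\ge4ds^2$ and $\sum_{i\ge2}Z_i^2\le2d$, then $|Z_1|\ge s|Z|$. This event has probability at least $ce^{-4ds^2}\ge ce^{-R^2/4}$. Hence $\sigma\{\theta:|\theta\cdot x|\ge R\}\ge ce^{-R^2/4}$ whenever $|x|>\rho$. By Fubini's theorem and Pinsker's inequality,
\[
\mu\{|x|>\rho\}\le Ce^{R^2/4}\int\mu^\theta\{|t|\ge R\}\dd\sigma\le Ce^{R^2/4}\big(2e^{-R^2/2}+\sqrt{S(\mu)}\big)\le Ce^{-R^2/4}.
\]

Let $p$ have degree at most $2n$. Lemma \ref{lm:B}(ii) gives $p=\B\psi$ with $\|\psi\|\le(2eb)^n\|p\|_2$. By \eqref{eq:sup}, $|\psi_\theta|\le(CAb)^n\|\psi_\theta\|_2$ on $[-\rho,\rho]$, and this interval supports $(\mu')^\theta$. Therefore
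\[
\Big|\int\psi_\theta\dd\big((\mu')^\theta-\gamma_1\big)\Big|\le\|\psi_\theta\|_2\Big[(CAb)^n\Big(\sqrt{2H(\mu^\theta)}+\mu\{|x|>\rho\}\Big)+\gamma_1\{|t|>\rho\}^{1/2}\Big].
\]
Integrating over $\theta$ gives $|\int p\dd(\mu'-\gamma)|\le(CAb^{2-A/4})^n\|p\|_2$. Since $b\ge2$, this is at most $3^{-n}\|p\|_2$ for a large absolute constant $A$. Proposition \ref{pr:mom} now applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
We have $H(\mu_k)\le H(\mu_0)$. By Theorem \ref{th:ineq}, $W_1(\mu_k,\gamma)>\eps$ therefore implies $S(\mu_k)>(2+d/n)^{-An}$. Substitute this into \eqref{eq:tel}.
\end{proof}

\section{Proofs of Section \ref{sec:lower}}
\subsection{Proof of Theorem \ref{th:stall}}
The proof has four steps. We write $\EX$ for expectation with the bases held fixed.

\medskip\noindent\textbf{Step 1: Truncated polynomials.}
Put $\delta=L^{-20}=(N/d)^{N/4}$ and $R^2=16\log(1/\delta)=4N\log(d/N)$, so that $\gamma_1\{|t|>R\}\le2\delta^8$. Let $\chi:\R\to[0,1]$ be smooth, equal to one on $[-R,R]$ and zero outside $[-R-1,R+1]$, with $|\chi'|,|\chi''|\le C$. Define
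\[
Qf=\chi\,\Pi_Nf,\qquad q_l=\chi h_l\quad(0\le l\le N).
\]
By \eqref{eq:sup} and $h_l'=\sqrt l\,h_{l-1}$, the function $Qf$ and its first two derivatives are bounded by $CN(C\log(d/N))^{N/2}\|f\|_2$. Choose $N_0$ so large that $L$ exceeds this factor, as well as $d$, $3^N$ and the absolute constants below. Then
\begin{equation}\label{eq:Q}
\|Qf\|_\infty,\ \|(Qf)'\|_\infty,\ \|(Qf)''\|_\infty\le L\|f\|_2 .
\end{equation}
By hypercontractivity, $\|\Pi_Nf-Qf\|_2\le3^{N/2}(2\delta^8)^{1/4}\|f\|_2\le\delta\|f\|_2$. With Lemma \ref{lm:B}(i), every family $\psi$ thus satisfies
\begin{equation}\label{eq:BQ}
\|\B(\psi-Q\psi)\|_2\le2\delta\|\psi\|,\qquad\|\B Q\psi\|_\infty\le L\|\psi\|.
\end{equation}

Let $X\sim\gamma$. For all $\theta,\theta'$ and $l,l'\le N$ we have
\begin{equation}\label{eq:init}
|\EX[w(X)q_l(\theta\cdot X)]|\le\delta,\qquad|\EX[w(X)q_l'(\theta\cdot X)q_{l'}(\theta'\cdot X)]|\le\delta .
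\end{equation}
Indeed, by \eqref{eq:w} both expectations vanish when each $q$ is replaced by the corresponding $h$. The replacement changes the first by at most $\delta$. It changes the second integrand only on an event of probability at most $4\delta^8$, and hence changes the expectation by at most $4L^2\delta^8+2\sqrt N3^N\delta^4\le\delta$.

\medskip\noindent\textbf{Step 2: Information in a random projection.}

\begin{lemma}\label{lm:info}
Let $Y$ have law $\nu$ with $M=H(\nu)\le1$, and let $V$ be a random variable with $|V|\le1$. Define
\[
I(V)=\int\EX\big[\EX(V\mid\theta\cdot Y)^2\big]\dd\sigma,\qquad\Lambda(V)^2=\sum_{l=0}^N\int\big(\EX[Vq_l(\theta\cdot Y)]\big)^2\dd\sigma .
\]
Then $I(V)\le C_1\big(S(\nu)+\Lambda(V)^2+\delta^2+L^2M^2\big)$ for an absolute constant $C_1$.
\end{lemma}

\begin{proof}
Abbreviate these quantities as $I,\Lambda,S$. Let $\varphi_\theta(t)=\EX(V\mid\theta\cdot Y=t)$, so that $|\varphi_\theta|\le1$ and $I=\EX[V\B\varphi(Y)]$. If $\nu^\theta=g_\theta\gamma_1$, then $\|\varphi_\theta\|_2\le\|\varphi_\theta\sqrt{g_\theta}\|_2+\|\sqrt{g_\theta}-1\|_2$. Hence
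\begin{equation}\label{eq:phi}
\|\varphi\|\le\sqrt I+\sqrt S .
\end{equation}
Write $\nu=g\gamma$ and $g=1+u+v$, where $u=2(\sqrt g-1)$ and $v=(\sqrt g-1)^2\ge0$. Then $\|u\|_2\le2$ and $\|v\|_1\le M$.

By Cauchy--Schwarz, $\EX[V\B Q\varphi(Y)]\le\Lambda\|\varphi\|$. Using \eqref{eq:BQ},
\begin{equation}\label{eq:I}
I\le\Lambda\|\varphi\|+\int|\B(\varphi-Q\varphi)|\,(1+u+v)\dd\gamma\le(\Lambda+6\delta+LM)\|\varphi\|+\int(\B|\varphi|)\,v\dd\gamma .
\end{equation}
To bound the last integral, put $r=|\varphi|-Q|\varphi|$. Since $v=(g-1)-u$,
\[
\int(\B|\varphi|)\,v\dd\gamma=\int(\B Q|\varphi|)\,v\dd\gamma-\int(\B r)\,u\dd\gamma+\iint r_\theta\dd(\nu^\theta-\gamma_1)\dd\sigma .
\]
By \eqref{eq:BQ}, the first two terms total at most $(LM+4\delta)\|\varphi\|$. For the third, note that $\|r_\theta\|_2\le2\|\varphi_\theta\|_2$, $\|r_\theta\|_\infty\le1+L\|\varphi_\theta\|_2$ and $H(\nu^\theta)\le M$. By \eqref{eq:hel}, it is at most $4\|\varphi\|\sqrt S+S+LM\|\varphi\|$. Substituting into \eqref{eq:I} and using \eqref{eq:phi} gives
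\[
I\le C(\sqrt I+\sqrt S)(\Lambda+\delta+LM+\sqrt S)+S,
\]
and the lemma follows.
\end{proof}

Fix $a\in(0,1/2]$ with $a^2C_1\le1/2$.

\medskip\noindent\textbf{Step 3: A Gaussian vector passed through the layers.}
Let $Y_0=X$ and $Y_{k+1}=T_k(Y_k)$, where the $T_k$ are the layers built for $\mu_0$. Let $\nu_k$ be the law of $Y_k$ given the bases, and write $w$ for $w(X)$. Then $\mu_k$ is the law of $Y_k$ under the weight $1+aw$. In particular $\mathrm d\nu_k/\mathrm d\mu_k\le2$, and $\mathrm d\mu_k^\theta/\mathrm d\nu_k^\theta=1+a\EX(w\mid\theta\cdot Y_k=\cdot\,)$. Since $\EX w=0$ and $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$,
\[
\KL(\nu_k^\theta\|\mu_k^\theta)\le a^2\EX\big[\EX(w\mid\theta\cdot Y_k)^2\big].
\]
Define
\[
D_k=\alpha_k\sum_iH(\nu_k^{\theta_{k,i}}),\qquad J_k=\alpha_ka^2\sum_i\EX\big[\EX(w\mid\theta_{k,i}\cdot Y_k)^2\big],\qquad m_k=\sum_{j<k}J_j .
\]
Because $H(\nu_0)=0$, Proposition \ref{pr:layer} gives
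\begin{equation}\label{eq:budget}
H(\nu_k)+\sum_{j<k}D_j\le m_k,\qquad\sum_{j<k}\EX|Y_{j+1}-Y_j|^2\le8m_k,\qquad\EX|Y_k-X|^2\le8km_k .
\end{equation}

Put $m_*=L^5\delta^2=L^{-35}$. Let $\tau$ be the smaller of $\lfloor L\rfloor$ and the first $k$ with $m_k>m_*$. The event $\{k<\tau\}$ depends only on the bases of layers $0,\dots,k-1$. Given these, each $\theta_{k,i}$ has law $\sigma$. Write $I_k,\Lambda_k$ for the quantities in Lemma \ref{lm:info} with $Y=Y_k$. We claim that
\begin{equation}\label{eq:claim}
\E\big[\id\{k<\tau\}\Lambda_k(w)^2\big]\le CL\delta^2 .
\end{equation}

Fix $\theta$ and $l$, and let $V=w\,q_l'(\theta\cdot X)/L$. Then $|V|\le1$, and $V$ does not depend on the bases. For $j<\tau$, by \eqref{eq:Q}, \eqref{eq:init} and \eqref{eq:budget}, every $\theta'$ and $l'$ satisfy $|\EX[Vq_{l'}(\theta'\cdot Y_j)]|\le\delta+L\sqrt{8Lm_*}$. Also $S(\nu_j)\le H(\nu_j)\le m_*$. Lemma \ref{lm:info} thus gives the rough bound
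\begin{equation}\label{eq:rough}
I_j(V)\le CL^4m_*\qquad(j<\tau).
\end{equation}

For $k<\tau$, Taylor's formula with \eqref{eq:Q}, \eqref{eq:init} and \eqref{eq:budget} gives
\[
|\EX[wq_l(\theta\cdot Y_k)]|\le\delta+L\,\big|\EX[V\,\theta\cdot(Y_k-X)]\big|+4L^2m_* .
\]
Now $Y_k-X=\sum_{j<k}\sum_is_{j,i}\theta_{j,i}$, where $s_{j,i}$ is a function of $\theta_{j,i}\cdot Y_j$ and $\sum_{j<k}\sum_i\EX s_{j,i}^2\le8m_*$. Conditioning each term on $\theta_{j,i}\cdot Y_j$ and applying Cauchy--Schwarz yields
\[
\id\{k<\tau\}\big(\EX[V\,\theta\cdot(Y_k-X)]\big)^2\le8m_*\sum_{j<\tau}\sum_i\EX\big[\EX(V\mid\theta_{j,i}\cdot Y_j)^2\big].
\]
The right side has expectation $8m_*d\,\E\sum_{j<\tau}I_j(V)$, which is at most $CL^6m_*^2$ by \eqref{eq:rough}. Summing over $l$ and integrating over $\theta$, the left side of \eqref{eq:claim} is at most $CL(\delta^2+L^8m_*^2)$. Since $L^8m_*^2=L^{-62}\le\delta^2$, the claim follows.

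\medskip\noindent\textbf{Step 4: Closing the estimate.}
Apply Lemma \ref{lm:info} with $V=w$ at each $k<\tau$. By the choice of $a$, \eqref{eq:claim} and \eqref{eq:budget},
\[
\E m_\tau=a^2d\,\E\sum_{k<\tau}\alpha_kI_k(w)\le\frac12\,\E\sum_{k<\tau}D_k+CdL^2\delta^2\le\frac12\,\E m_\tau+CL^3\delta^2 .
\]
As $m_\tau\le dL$ is bounded, we obtain $\E m_\tau\le CL^3\delta^2\le m_*/L$. By Markov's inequality, $m_\tau\le m_*$ with probability at least $1-1/L$. On this event $\tau=\lfloor L\rfloor$, and $m_k\le m_*$ for every $k\le L$. Then \eqref{eq:budget} gives
\[
W_2(\mu_k,\mu_0)^2\le\EX\big[(1+aw)|Y_k-X|^2\big]\le12Lm_*\le L^{-2},\qquad\TV(\nu_k,\gamma)\le\sqrt{m_*}\le1/L .
\]
The layers are injective outside null sets, so $\TV(\mu_k,\nu_k)=\TV(\mu_0,\gamma)$. The triangle inequality completes the proof. \qed

\subsection{Proofs of Proposition \ref{pr:hard} and Corollary \ref{co:sharp}}
\begin{proof}[Proof of Proposition \ref{pr:hard}]
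In case (i) let $\omega(x)=5\sqrt N x_1$. In case (ii) let $\omega(x)=\beta|x|^2$, where $\beta^2=12N/d\le1/3$. Adding $\pi/2$ to $\omega$ if necessary, we may assume $\int\cos^2\omega\dd\gamma\ge1/2$.

Let $X,X'$ be jointly Gaussian with law $\gamma$ and cross-covariance $I/2$. Then $X-X'$ and $X+X'$ are independent, with covariances $I$ and $3I$. The Hermite components $F_j$ of $F=e^{i\omega}$ satisfy
\[
\sum_j2^{-j}\|F_j\|_2^2=\EX e^{i(\omega(X)-\omega(X'))}.
\]
This equals $e^{-25N/2}$ in case (i) and $(1+3\beta^2)^{-d/2}$ in case (ii). Both values are at most $e^{-12N}$, so $\|\Pi_{2N}\cos\omega\|_2\le2^Ne^{-6N}$. For $p$ of degree at most $2N$, it follows that
\[
\Big|\int p\cos\omega\dd\gamma\Big|\le(18e^{-6})^N\|p\|_1\le\|p\|_1/20 .
\]
By the Hahn--Banach theorem, there is a function $z$ with $|z|\le1/20$ such that $w=(\cos\omega-z)/2$ satisfies \eqref{eq:w}. In case (i) we carry out this argument on $\R$. In case (ii) we average $z$ over the orthogonal group.

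We have $H(\mu_0)\le a^2\|w\|_2^2\le1$ and $\int w\cos\omega\dd\gamma\ge1/5$. The latter gives the bound on $\TV$. In case (i), $\cos\omega$ is $5\sqrt N$-Lipschitz, which gives the bound on $W_1$. In case (ii), replace $|x|^2$ by $\min\{|x|^2,40d\}$ in $\cos\omega$. The resulting function is $44\sqrt N$-Lipschitz. By Markov's inequality its integral against $w\gamma$ is at least $1/5-1/20$, and the bound on $W_1$ follows again.

Finally, write $\mu_0^\theta=(1+a\varphi_\theta)\gamma_1$. By \eqref{eq:w} and Lemma \ref{lm:B}(i),
\[
\|\varphi\|^2=\int w\,\B(\varphi-\Pi_{2N}\varphi)\dd\gamma\le(2N/d)^{N/2}\|\varphi\|.
\]
In case (ii) all marginals coincide, so $H(\mu_0^\theta)\le a^2\|\varphi\|^2\le(2N/d)^N$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:sharp}]
The upper bound follows from Theorem \ref{th:upper}, in which $\eps^{-2}\le n\le C\eps^{-2}$.

For the lower bound, let $N$ be the largest even integer not exceeding $(a/(600\eps))^2$. In the stated range, $N\ge\max\{N_0,c/\eps^2\}$ and $d/N\ge d\eps^2\ge N_0$. The input of Proposition \ref{pr:hard} has $W_1(\mu_0,\gamma)\ge2\eps$, while $1/L\le1/d<\eps$. By Theorem \ref{th:stall}, $K_\eps\ge L$ with probability at least $1/2$. Since $L/2\ge\sqrt L\ge(d\eps^2)^{N/160}$, the bound follows.
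\end{proof}

\section{Proofs of Section \ref{sec:beyond}}
The proof of Proposition \ref{pr:layer} treats each coordinate separately. A layer with tolerance $\eta$ therefore decreases $H(\mu_k)$ by
\[
\sum_iH(\mu_k^{\theta_{k,i}})\,\id\{H(\mu_k^{\theta_{k,i}})>\eta\}.
\]
This is at least $d(S(\mu_k)-\eta)$ for an admissible rule, and the same holds in conditional expectation for random bases. Suppose that every $\eps$-far iterate has $S(\mu_k)\ge s$, where $s>0$ and $s\ge2\eta$. Summing the decrements then gives
\begin{equation}\label{eq:tol}
\E K_\eps\le2H(\mu_0)/(ds).
\end{equation}
For an admissible rule, this holds without the expectation.

\begin{proof}[Proof of Corollary \ref{co:tol}]
The first claim follows from \eqref{eq:tol} and Theorem \ref{th:ineq}. For the second, take the radial input of Proposition \ref{pr:hard}, with $N$ as in the proof of Corollary \ref{co:sharp}. All its marginals are within the tolerance, so every layer is the identity.
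\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fixed}]
Write $S=S(\mu)$ and $R=4\sqrt{\log(1/S)}\ge1$. For $|x|>R$ we have $|x|\le C_d\int|\theta\cdot x|\,\id\{|\theta\cdot x|\ge R/2\}\dd\sigma$. The entropy inequality gives $\int_{|t|\ge R/2}|t|\dd\mu^\theta\le H(\mu^\theta)+Ce^{-R^2/16}$. Hence
\[
\int_{|x|>R}|x|\dd(\mu+\gamma)\le C_dS .
\]
Take a 1-Lipschitz test function vanishing at the origin and multiply it by a cutoff. Up to the error above, it suffices to bound $\int f\dd(\mu-\gamma)$ for $3$-Lipschitz $f$ supported in $\{|x|\le2R\}$.

Let $\kappa$ be a smooth, even, compactly supported function equal to one near zero. For $\lambda>0$, let $f_\lambda$ have Fourier transform $\kappa(|\xi|/\lambda)\widehat f(\xi)$. Then $\|f-f_\lambda\|_\infty\le C_d/\lambda$. Fourier inversion in polar coordinates gives $f_\lambda=\B\psi$, where
\[
\psi_\theta(t)=c_d\int_\R|s|^{d-1}\kappa(s/\lambda)\widehat f(s\theta)e^{ist}\dd s .
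\]
Since $d\ge3$, Plancherel's theorem gives $\|\psi\|^2\le C_d\lambda^{d-3}\int|\nabla f|^2\dd x\le C_d\lambda^{d-3}R^d$.

Next, $is\widehat f(s\theta)$ is the Fourier transform of $t\mapsto\int_{\theta\cdot x=t}\theta\cdot\nabla f$, which is bounded by $C_dR^{d-1}$. The multiplier $\mathrm{sign}(s)|s|^{d-2}\kappa(s)$ is Lipschitz with compact support, so its inverse Fourier transform is integrable. By scaling, $\|\psi_\theta\|_\infty\le C_d\lambda^{d-2}R^{d-1}$. Applying \eqref{eq:hel} to each marginal, we obtain
\[
W_1(\mu,\gamma)\le C_d\Big(S+\lambda^{-1}+\sqrt{\lambda^{d-3}R^dS}+\lambda^{d-2}R^{d-1}S\Big).
\]
The choice $\lambda=(R^dS)^{-1/(d-1)}$ proves \eqref{eq:fixed}.

By \eqref{eq:fixed}, every $\eps$-far iterate has $S(\mu_k)\ge c_d(\eps/\log(1/\eps))^{d-1}$. For small $\eps$ this exceeds $2\eps^d$, so \eqref{eq:tol} gives (i).

For (ii), let $\mu_0=(1+\frac12\sin(\lambda x_1))\gamma$ with $\lambda=1/(5\eps)\ge1$. Testing against $\sin(\lambda x_1)/\lambda$ shows that $W_1(\mu_0,\gamma)>\eps$. With $u=\theta\cdot e_1$, the marginal $\mu_0^\theta$ has density $1+\frac12e^{-\lambda^2(1-u^2)/2}\sin(\lambda ut)$ with respect to $\gamma_1$. Thus $H(\mu_0^\theta)\le e^{-\lambda^2(1-u^2)}$. The input does not move until some direction has $1-u^2\le\lambda^{-2}\log(1/\eta)$. In each layer this has probability at most $C_d(\eps\sqrt{\log(1/\eta)})^{d-1}$, which proves (ii).
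\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Bobkov, S.\ and G\"otze, F.\ (2024). Quantified Cram\'er--Wold continuity theorem for the Kantorovich transport distance. Preprint.

Bonnotte, N.\ (2013). \emph{Unidimensional and Evolution Methods for Optimal Transportation}. PhD thesis, Universit\'e Paris-Sud.

Carlier, G., Figalli, A., M\'erigot, Q.\ and Wang, Y.\ (2025). Sharp comparisons between sliced and standard 1-Wasserstein distances. Preprint.

Chen, S.\ and Gopinath, R.\ (2000). Gaussianization. \emph{NIPS}.

Cozzi, G.\ and Santambrogio, F.\ (2025). Long-time asymptotics of the sliced-Wasserstein flow. \emph{SIAM Journal on Imaging Sciences}.

Dai, B.\ and Seljak, U.\ (2021). Sliced iterative normalizing flows. \emph{ICML}.

Diakonikolas, I., Kane, D.\ and Stewart, A.\ (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}.

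Draxler, F., K\"uhmichel, L., Rousselot, A., M\"uller, J., Schn\"orr, C.\ and K\"othe, U.\ (2023). On the convergence rate of Gaussianization with random rotations. \emph{ICML}.

Friedman, J.\ (1987). Exploratory projection pursuit. \emph{Journal of the American Statistical Association}.

Huber, P.\ (1985). Projection pursuit. \emph{Annals of Statistics}.

Janson, S.\ (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

Kong, W.\ and Valiant, G.\ (2017). Spectrum estimation from samples. \emph{Annals of Statistics}.

Laparra, V., Camps-Valls, G.\ and Malo, J.\ (2011). Iterative Gaussianization: from ICA to random rotations. \emph{IEEE Transactions on Neural Networks}.

Li, S., Moosm\"uller, C.\ and Wang, Y.\ (2023). Measure transfer via stochastic slicing and matching. Preprint.

McCann, R.\ (1997). A convexity principle for interacting gases. \emph{Advances in Mathematics}.

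Meng, C., Song, Y., Song, J.\ and Ermon, S.\ (2020). Gaussianization flows. \emph{AISTATS}.

Pisier, G.\ (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Mathematics} 1206.

Piti\'e, F., Kokaram, A.\ and Dahyot, R.\ (2007). Automated colour grading using colour distribution transfer. \emph{Computer Vision and Image Understanding}.

Talagrand, M.\ (1996). Transportation cost for Gaussian and other product measures. \emph{Geometric and Functional Analysis}.

Thurin, G., Boyer, C.\ and Nadjahi, K.\ (2026). Convergence rates for distribution matching with sliced optimal transport. arXiv:2602.10691.

Wu, Q., Li, J.\,Y.-M.\ and Mao, T.\ (2022). On generalization and regularization via Wasserstein distributionally robust optimization. arXiv:2212.05716.
\endgroup
\end{document}
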